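# Proximity Privacy with Bounded Generalization Width: A Sharp Factor-Two Threshold for One Sensitive Attribute

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Tao and Xiao determined when a table of $n$ tuples with one numerical sensitive attribute has an $(\varepsilon,m)$-anonymous generalization. Their theorem does not limit how coarse that generalization is. We strengthen it by controlling the *width*, the largest distance between the quasi-identifiers of two tuples in one group. Under their existence condition, and for any metric, we compute in polynomial time an $(\varepsilon,m)$-anonymous generalization that is at most 26 times as wide as any $(2\varepsilon,m)$-anonymous one. The factor 2 is sharp. For fixed $m\ge3$, $1\le\lambda<2$ and $\eta>0$, it is NP-hard to come within a factor $n^{1-\eta}$ of the best $(\lambda\varepsilon,m)$-anonymous width, even with two numerical quasi-identifiers. For any fixed number of jointly protected sensitive attributes, we obtain a constant factor against $(4\varepsilon,m)$-anonymity.

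**General Terms:** Algorithms, Theory

**Keywords:** Privacy, $(\varepsilon,m)$-anonymity, Approximation, Clustering

## 1. INTRODUCTION

A publisher of salary records must keep an adversary from estimating anyone's salary closely. The principle of $(\varepsilon,m)$-*anonymity* [9] serves this purpose. The records are divided into groups, and the members of a group are given a common description of their quasi-identifier (QI) attributes. For each member, at most a fraction $1/m$ of the group may have a salary within $\varepsilon$ of that member's.

Take Table 1, with $\varepsilon=100$ and $m=2$. Generalization A uses one group and generalization B uses four. Both satisfy the principle, but only B retains useful information about age.

| Age | Salary | Age in A | Age in B |
|---|---|---|---|
| 20 | 1000 | [20, 60] | [20, 20] |
| 20 | 5000 | [20, 60] | [20, 20] |
| 40 | 1010 | [20, 60] | [40, 41] |
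| 40 | 1020 | [20, 60] | [40, 42] |
| 41 | 5010 | [20, 60] | [40, 41] |
| 42 | 5020 | [20, 60] | [40, 42] |
| 60 | 1030 | [20, 60] | [60, 60] |
| 60 | 5030 | [20, 60] | [60, 60] |

*Table 1: Two generalizations with equal protection*

### 1.1 Motivation: Existence of Narrow Generalizations

The main theorem of Li, Tao and Xiao [9] says that a table $T$ of $n$ tuples has an anonymous generalization exactly when $m\le\lfloor n/\mathit{maxsize}(T)\rfloor$. Here $\mathit{maxsize}(T)$ is the largest number of tuples whose sensitive values fit in an interval of length $\varepsilon$. The condition ignores the QI-values, so it cannot tell a publisher whether anything better than A is available.

We ask when a *narrow* anonymous generalization exists, and how to find one. For categorical sensitive values, which correspond to $\varepsilon=0$, Li, Yi and Zhang [10] approximate the maximum group radius within a factor of 2. We know of no approximation guarantee for $\varepsilon>0$.

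### 1.2 Contributions

Let $\mathrm{opt}(\varepsilon,m)$ be the least width of an $(\varepsilon,m)$-anonymous generalization, or $\infty$ if there is none.

First, for one sensitive attribute, we keep the hypothesis of the theorem in [9] and strengthen its conclusion. Theorem 1 computes, in polynomial time, an $(\varepsilon,m)$-anonymous generalization whose width is at most each of

$$26\,\mathrm{opt}(2\varepsilon,m),\qquad \Big(4\Big\lceil\frac m{M-m}\Big\rceil+2\Big)\mathrm{opt}(\varepsilon,M)\ \ (M>m),\qquad 2\Big\lfloor\frac nm\Big\rfloor\mathrm{opt}(\varepsilon,m).$$

The requested privacy is always met exactly. The first two bounds compare the output with the optimum for a stricter requirement, and are informative when that requirement is achievable.

Second, Theorem 2 shows that, for every fixed $m\ge3$, the term $2\varepsilon$ cannot be replaced by $\lambda\varepsilon$ with $1\le\lambda<2$ unless P = NP. This remains so if 26 is replaced by $n^{1-\eta}$, for any fixed $\eta>0$. The best achievable ratio thus drops from almost linear to constant exactly at $\lambda=2$. The case $\lambda=1$ shows that the exponent of $n$ in the third bound is optimal, and separates numerical from categorical data.

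Third, we address the extension to several sensitive attributes, which [9] leaves open. For any fixed number of jointly protected attributes, Theorem 3 achieves width $O(\mathrm{opt}(4\varepsilon,m))$ whenever this optimum is finite.

Section 2 states the problem, and Section 3 explains why earlier methods do not solve it. Section 4 develops a local existence condition and shows how to round it. Section 5 gives the algorithm and the lower bound. Section 6 treats several sensitive attributes. Section 7 reviews related work, and Section 8 lists open questions.

## 2. FORMALIZATION

Let $T$ be a table of $n$ tuples. Each tuple $t$ has a numerical sensitive (SA) value $t.S$. The QI-values define a distance between tuples, which is symmetric and obeys the triangle inequality. Distinct tuples may be at distance zero. We identify a generalization with its partition of $T$ into *buckets*.

**DEFINITION 1 ([9]).** *Let $e_1,e_2\ge0$, and let $m\ge1$ be an integer. A generalization is **$(e_1,e_2,m)$-anonymous** if, for every bucket $G$ and every $t\in G$, at most $|G|/m$ tuples of $G$ have SA values in $[t.S-e_1,\,t.S+e_2]$.*

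Absolute $(\varepsilon,m)$-anonymity is the case $e_1=e_2=\varepsilon$, and we omit the word "absolute". The relative version reduces to Definition 1 by taking logarithms [9, Lemma 1]. Throughout, $e=\max\{e_1,e_2\}$.

**DEFINITION 2.** *The **width** of a set of tuples is the largest distance between two of them. Its **span** is the largest difference between two of their SA values. The width of a generalization is the largest width of a bucket.*

For numerical QI-attributes under the $\ell_\infty$ distance, the width is the length of the longest published interval. In Table 1, A has width 40 and B has width 2.

Let $\mathit{maxsize}(G)$ be the largest size of a subset of $G$ with span at most $e$. We use the main theorem of [9] in the following form, which includes the construction in its proof.

**LEMMA 1 ([9, Theorem 1]).** *For a nonempty $G\subseteq T$, the following are equivalent:*

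1. *$G$ has an $(e_1,e_2,m)$-anonymous generalization.*
2. *$m\cdot\mathit{maxsize}(G)\le|G|$.*
3. *$G$ can be divided into buckets of size at least $m$, in each of which any two SA values differ by more than $e$.*

*The division in (3) is obtained by dealing the tuples, in order of SA value, cyclically into $\mathit{maxsize}(G)$ buckets.*

We call such a set $G$ *generalizable*. Subdividing buckets does not increase the width. By Lemma 1, the least width of an $(e_1,e_2,m)$-anonymous generalization therefore depends only on $e$ and $m$, and equals $\mathrm{opt}(e,m)$.

**PROBLEM 1.** *Given a generalizable $T$, find an $(e_1,e_2,m)$-anonymous generalization of small width.*

## 3. INADEQUACY OF THE EXISTING METHODS IN BOUNDING THE WIDTH

**Median splitting [9].** This algorithm splits a bucket at a median only if both parts remain generalizable. In Table 1, a cut after age 40 or 41 leaves three low salaries among four or five tuples. No split is made, and the output is A. If we move the two outer ages further apart, the width of A grows without bound. The width of B stays 2, and B is even $(200,2)$-anonymous.

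**Discretization.** One might put the SA values into bins and apply the categorical algorithm of [10]. However, values in adjacent bins can be arbitrarily close, so the result need not be anonymous.

**Fair clustering [2, 3].** These methods bound the share of each category in a cluster by rounding a linear program. For general bounds they allow an additive violation. Our constraints concern many overlapping intervals of SA values, and one surplus tuple in an interval can invalidate condition (2) of Lemma 1.

## 4. CHARACTERISTICS OF NARROW GENERALIZATIONS

Fix a *benchmark* $(E,M)$, where $E\ge e$ and $M\ge m$ is an integer, and a target width $r\ge0$. We derive a necessary condition for $\mathrm{opt}(E,M)\le r$ and then turn it into buckets.

### 4.1 A Local Existence Condition

For a function $x:T\to\mathbb R_{\ge0}$, the *weight* of a set $W$ is $x(W)=\sum_{t\in W}x(t)$. The next definition is a weighted form of condition (2) of Lemma 1.

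**DEFINITION 3.** *The function $x$ is a **fractional bucket of capacity** $y\ge0$ if $x(T)\ge My$ and every set of span at most $E$ has weight at most $y$.*

These constraints are linear in $(x,y)$, and at most $n$ maximal sets need to be checked. Adding fractional buckets adds their capacities, and scaling one by a nonnegative number scales its capacity.

Let $G$ be a bucket of an $(E,M)$-anonymous generalization. A subset of $G$ with span at most $E$ lies in the neighborhood of each of its members, so it has at most $\lfloor|G|/M\rfloor$ tuples. Hence the indicator $\mathbf 1_G$ is a fractional bucket of integer capacity $\lfloor|G|/M\rfloor\ge1$.

Join two tuples if their distance is at most $r$, and let $K$ be a connected component of this graph. We choose a rooted tree of *anchors* in $K$, starting from any tuple as the root. While some tuple of $K$ is at least two edges from all anchors, connectivity provides one that is exactly two edges from its nearest anchor. We make it a child of that anchor. At the end:

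- distinct anchors are at distance greater than $r$;
- every tuple of $K$ is within $r$ of an anchor;
- every anchor other than the root is within $2r$ of its parent.

In particular, a component with $h$ anchors has width at most $2hr$.

**DEFINITION 4.** *The component $K$ is **locally generalizable** if each anchor $a$ has two fractional buckets supported in $K$,*

- *$x_a$, of capacity $1$, supported within distance $r$ of $a$, and*
- *$x'_a$, of some capacity $y_a$, supported within distance $2r$ of $a$,*

*such that $\sum_a(x_a+x'_a)=\mathbf 1_K$ and the total capacity $\sum_a(1+y_a)$ is an integer.*

The total capacity is at most $n$. The condition can thus be tested by solving one linear program for each of its possible values.

**LEMMA 2.** *If $\mathrm{opt}(E,M)\le r$, then every component $K$ is a union of buckets of an $(E,M)$-anonymous generalization, has at most $\lfloor n/M\rfloor$ anchors, and is locally generalizable.*

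PROOF. Take an $(E,M)$-anonymous generalization of width at most $r$. Each bucket lies in one component, has at least $M$ tuples, and contains at most one anchor. This gives the first two claims.

Start with all $x'_a=0$. Consider a bucket $G\subseteq K$, and let $c=\lfloor|G|/M\rfloor$. If $G$ contains an anchor $a$, set $x_a=\mathbf 1_G/c$ and add $(1-1/c)\mathbf 1_G$ to $x'_a$. Otherwise, add $\mathbf 1_G$ to $x'_a$ for an anchor $a$ within $r$ of some member of $G$. The supports are as required, and the total capacity is the sum of the integers $c$. □

### 4.2 Achieving Large Integer Capacities

**LEMMA 3.** *Let $k\ge1$ be an integer, and let $K$ be locally generalizable with at least $k$ anchors. In polynomial time we can write $\mathbf 1_K=z_1+\dots+z_p$, where each $z_j$ is a fractional bucket of integer capacity $g_j\ge k$ whose support has width at most $(4k+2)r$.*

PROOF. While at least $k$ anchors remain in the tree, choose a deepest anchor whose remaining subtree has at least $k$ anchors. Detach that subtree as a *block*, with the chosen anchor as its *head*. Each child of the head has at most $k-1$ anchors in its remaining subtree, so the block lies within $k-1$ tree edges of its head.

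Any anchors left at the end number at most $k-1$, and form a subtree containing the parent of the last head. They are within $k-1$ tree edges of that head, and we add them to the last block.

Give each block the sum of $x_a+x'_a$ over its anchors, which has capacity at least $k$. Process all blocks but the last in order of creation. Let the current block have head $a$, and let $\varphi$ be the fractional part of its current capacity. Transfer $\varphi x_a$ to the block containing the parent of $a$, which is a later block.

Since $x_a$ has capacity 1 and has not been touched before, what remains is a nonnegative combination of fractional buckets. Its capacity is an integer, and is at least $k$. The last block also ends with integer capacity, because the total is an integer.

A block's own fractional buckets are supported within $2r(k-1)+2r$ of its head. Those it receives are supported within $2r(k-1)+2r+r=(2k+1)r$ of its head. The bound on the width follows. □

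### 4.3 Rounding

Suppose that each positive weight $z_j(t)$ is split into positive amounts, called *fragments* of $t$. A family of sets is *laminar* if any two of its members are nested or disjoint. The following use of flows is standard.

**LEMMA 4.** *For each $j$, fix a laminar family of sets of fragments of $z_j$. In time polynomial in the number of fragments, we can select one fragment of every tuple of $K$ so that:*

1. *a member of a family with weight $w$ contains at most $\lceil w\rceil$ selected fragments;*
2. *the set $G_j$ of tuples whose selected fragment comes from $z_j$ has size at least $Mg_j$.*

PROOF. Add the set of all fragments of $z_j$ to its family. Build a network in which each tuple supplies one unit to its fragments. Each fragment has an arc to the smallest set containing it. Each set has an arc to the next larger set, or to the sink if there is none. The arc leaving a set of weight $w$ must carry between $\lfloor w\rfloor$ and $\lceil w\rceil$ units.

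The fragment weights define a feasible flow, so we can find an integral one. It selects one fragment per tuple, and $|G_j|\ge\lfloor z_j(T)\rfloor\ge Mg_j$. □

It remains to choose the laminar families. Fix one fractional bucket $z=z_j$, with integer capacity $g=g_j$, and consider only the tuples in its support. The *window* of such a tuple $t$ consists of those with SA values in $[t.S,\,t.S+e]$. Every subset of the support with span at most $e$ lies in a window.

A window is *heavy* if its weight exceeds $2g/3$, and *light* otherwise. Light windows can tolerate a rounding error, whereas heavy ones may not. The role of the factor 2 is to separate the heavy windows into disjoint sets that each respect the capacity.

**LEMMA 5.** *Consider any family of windows of span at most $E/2$. There are pairwise disjoint sets, called **cores**, such that every heavy window lies in a core. Each core is a union of pairwise intersecting heavy windows, has span at most $E$, and has weight in $(2g/3,\,g]$.*

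PROOF. If heavy windows $W$ and $W'$ share a tuple, their union has span at most $E$. Therefore

$$z(W\setminus W')\le g-z(W')<g/3.$$

If $W$ also meets a heavy window $W''$, then

$$z(W\cap W'\cap W'')>2g/3-g/3-g/3=0.$$

So intersection is an equivalence relation on heavy windows. Let the cores be the unions of its classes. They are disjoint, and each has weight above $2g/3$. Any two tuples of a core lie in intersecting windows. Hence the core has span at most $E$, and so weight at most $g$. □

**LEMMA 6.** *The fragments and the laminar family of $z_j$ can be chosen so that Lemma 4 gives $\mathit{maxsize}(G_j)\le g_j+1$. If $E=2e$ and $g_j\ge6$, they can be chosen so that it gives $\mathit{maxsize}(G_j)\le g_j$.*

PROOF. Lay the tuples along $[0,z(T))$ in order of SA value, giving $t$ a half-open interval of length $z(t)$. Every window then occupies an interval whose length is its weight.

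We divide the line into half-open *slots* of length at most 1. The fragments are the nonempty intersections of tuple intervals with slots, and each slot is a member of the laminar family. At most one fragment is selected per slot. It therefore suffices to bound the number of slots that a window meets.

For the first claim, cut at the integers. A window has length at most $g$, so it meets at most $g+1$ slots.

For the second claim, apply Lemma 5. The cores occupy disjoint intervals. Cut the line at the left end of each core. Then divide each resulting stretch, from its left end, into unit slots followed by at most one *short* slot.

A core starts a stretch, stays inside it, and has length at most $g$. It thus meets at most $g$ slots, and so does every heavy window.

Now let a light window meet $q\ge3$ slots. It contains the $q-2$ inner ones and overlaps the two outer ones in positive length. A short inner slot ends at the left end of a core. Two such ends are more than $2g/3$ apart, so at most one inner slot is short. Hence

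$$q-3<2g/3\le g-2,$$

which gives $q\le g$. Both constructions use $O(n)$ fragments. □

## 5. GENERALIZATION ALGORITHM

### 5.1 The Algorithm

Figure 1 combines the steps of Section 4.

> **Algorithm** *narrow* $(E,M,k,r)$
> 1. Compute the components at distance $r$, and their anchors.
> 2. Make each component with fewer than $k$ anchors a bucket.
> 3. For each other component, test Definition 4, and fail if it does not hold. Otherwise form buckets by Lemmas 3, 4 and 6, using the second construction of Lemma 6 when it applies.
> 4. Fail if some bucket is not generalizable.
> 5. Subdivide every bucket as in Lemma 1, and return the result.

*Figure 1: Computing a generalization for one benchmark and one target width*

**THEOREM 1.** *Suppose that $m\le\lfloor n/\mathit{maxsize}(T)\rfloor$. In deterministic polynomial time we can compute an $(e_1,e_2,m)$-anonymous generalization whose width $w$ satisfies all of the following:*

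*(a) $w\le26\,\mathrm{opt}(2e,m)$;*

*(b) $w\le(4\lceil m/(M-m)\rceil+2)\,\mathrm{opt}(e,M)$ for every integer $M>m$;*

*(c) $w\le2\lfloor n/m\rfloor\,\mathrm{opt}(e,m)$.*

PROOF. Run *narrow* with $(E,M,k)$ equal to each of

$$(2e,\,m,\,6),\qquad (e,\,M,\,\lceil m/(M-m)\rceil)\ \text{ for } m<M\le n,\qquad (e,\,m,\,n+1).$$

Let $r$ range over zero and all pairwise distances, and keep the narrowest output. Every output is anonymous by Lemma 1.

A bound with an infinite right side needs no proof. For the others, consider the run with $r=\mathrm{opt}(E,M)$. By Lemma 2, Step 3 does not fail. By the same lemma, the buckets of Step 2 are generalizable, since $E\ge e$ and $M\ge m$. All buckets have width at most $(4k+2)r$. It remains to check that the buckets $G_j$ of Step 3 pass Step 4.

For (a), Lemmas 4 and 6 give

$$|G_j|\ge mg_j\ge m\cdot\mathit{maxsize}(G_j).$$

For (b), we have $(M-m)g_j\ge m$, and hence

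$$|G_j|\ge Mg_j\ge m(g_j+1)\ge m\cdot\mathit{maxsize}(G_j).$$

For (c), the optimum is finite by hypothesis, and Step 2 handles every component. Each has at most $\lfloor n/m\rfloor$ anchors, and so has width at most $2\lfloor n/m\rfloor r$. This also shows that some run succeeds. □

For example, (b) gives a factor of 6 against $\mathrm{opt}(e,2m)$. For relative $(\varepsilon,m)$-anonymity with $\varepsilon<1$, we have $e=\log\frac1{1-\varepsilon}$, so the benchmark in (a) is relative $(2\varepsilon-\varepsilon^2,m)$-anonymity.

### 5.2 Necessity of the Factor Two

We reduce from planar three-dimensional matching. An instance has disjoint sets $U_1,U_2,U_3$ of equal size and a set of triples in $U_1\times U_2\times U_3$. The question is whether some of the triples cover every element exactly once. The problem is NP-complete even when each element lies in two or three triples and the incidence graph of elements and triples is planar [4].

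A planar graph of maximum degree 3 can be drawn, in polynomial time, on a grid of polynomial size [12]. Vertices become distinct grid points, and edges become simple grid paths that meet only at common end vertices. Scale such a drawing of the incidence graph so that each grid segment has length $10D$, where $D\ge2$ is an integer. The two coordinates are the QI-attributes, with the $\ell_\infty$ distance.

**The table.** The interior integer points of an edge are its *sites*, numbered from its element end. The *star* of a vertex consists of the vertex and the $2D$ sites next to it along each incident edge. The other sites of an edge form its *middle*. We place one tuple for each SA value listed in Table 2.

| Location | SA values |
|---|---|
| each site in the star of an element | 2, 5, 7 |
| each site in the middle of an edge | 2, 4, 6 |
| each site in the star of a triple | 1, 3, 6 |
| each element $u\in U_1$ | 2 |
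| each element $u\in U_2\cup U_3$ | $\deg(u)-1$ copies of the pair 5, 7 |
| each triple | the pair 1, 3 |
| site $5D$ of each edge, in addition | 9 |

*Table 2: The tuples of the reduction*

For $m>3$, a *padding* is a set of $m-3$ tuples with values $11,13,\dots,2m+3$. We add one padding to each site, to each pair at a vertex, and to each element of $U_1$.

Two geometric facts will be used.

**(F1)** Different stars are more than $D$ apart, and every 9 is more than $D$ from every star. Indeed, a star lies within $2D$ of its own grid point, and a 9 lies at the midpoint of a grid segment.

**(F2)** Two tuples within distance $D$ lie on a common edge, ends included, or in a common star. Indeed, disjoint grid segments are at least $10D$ apart. Segments of different edges can meet only at a vertex, and in that case both tuples are within $D$ of it.

**LEMMA 7.** *Let $m\ge3$. If the instance has a perfect matching, then $\mathrm{opt}(\lambda,m)\le2$ for every $\lambda\in[1,2)$.*

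PROOF. Begin with one bucket for each site and one for each pair at a vertex, each with its padding. Leave out the 9s and the tuples at elements of $U_1$. On each edge we perform one of three moves.

- *Move L.* Sites $1,\dots,5D$ each pass their 2 one step toward the element. The 2 of site 1 completes a pair $\{5,7\}$ there. The 9 joins site $5D$, giving $\{4,6,9\}$.
- *Move H.* The sites from $5D$ onward each pass their 6 one step toward the triple. The 6 of the last site is *released* at the triple. The 9 joins site $5D$, giving $\{2,4,9\}$.
- *Move C.* The 9 forms a new bucket with the 2, the 6 and the padding of site $5D$. Sites $1,\dots,5D$ each take the 2 and the padding of their predecessor, with site 1 taking those of the element. The sites from $5D$ onward each take the 6 of their successor, with the last site taking a released 6.

For a triple in the matching, use C on its edge to $U_1$ and H on its other two edges. One released 6 serves move C, and the other completes the pair $\{1,3\}$. For any other triple, use H on its edge to $U_1$ and L on its other two edges. The single released 6 completes the pair $\{1,3\}$.

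Each element of $U_1$ is incident to one move C, and each other element $u$ to $\deg(u)-1$ moves L. Hence all tuples are used and all pairs are completed. Every bucket has $m$ tuples, width at most 2, and SA values at least 2 apart. □

**LEMMA 8.** *Let $m\ge3$. If $\mathrm{opt}(1,m)\le D$, then the instance has a perfect matching.*

PROOF. By Lemma 1, there is a partition of width at most $D$ into buckets of at least $m$ tuples whose values are at least 2 apart. Delete the padding. Each bucket loses at most $m-3$ tuples, and so keeps at least three.

Consider a bucket containing a 5, which lies in the star of an element. By (F1), the bucket has no 1, 3 or 9. It has no 4 or 6, because these are too close to 5. So it is $\{2,5,7\}$, and its 7 comes from the same star. Each star has equally many 5s and 7s, so these buckets use every 7.

In the same way, a bucket containing a 3 has no 5, 7 or 9, and no 2 or 4. It is $\{1,3,6\}$, and these buckets use every 1.

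Each remaining bucket has at least three of the values $2,4,6,9$. It therefore contains a 4 or a 9 from the middle of some edge $f$, and by (F2) it lies entirely on $f$. Let $f$ have $q_f$ middle sites. Suppose that its remaining buckets together use $q_f+\alpha_f$ tuples of value 2 and $q_f+\beta_f$ of value 6. They use all $q_f$ tuples of value 4 on $f$, and all of them are $\{2,4,6\}$ except the one containing the 9. That bucket determines $(\alpha_f,\beta_f)$:

| Bucket of the 9 | $\{2,4,6,9\}$ | $\{2,6,9\}$ | $\{4,6,9\}$ | $\{2,4,9\}$ |
|---|---|---|---|---|
| $(\alpha_f,\beta_f)$ | $(0,0)$ | $(1,1)$ | $(-1,0)$ | $(0,-1)$ |

By (F2), the 2s at an element $u$ or on its edges are exactly those used by the 5s in its star and by the remaining buckets of its edges. The same holds for the 6s on the edges of a triple $v$, with 3s in place of 5s. Comparing with Table 2, we obtain

$$\sum_{f\ni u}\alpha_f=1\ \ (u\in U_1),\qquad \sum_{f\ni u}(\alpha_f+1)=1\ \ (u\in U_2\cup U_3),\qquad \sum_{f\ni v}\beta_f=-1.$$

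By the first equation, each $u\in U_1$ has an edge of type $(1,1)$. Choose one, and select the triple at its other end. By the third equation, the other two edges of that triple have type $(0,-1)$. By the second, each element of $U_2\cup U_3$ has at most one edge with $\alpha_f=0$. The $|U_1|$ selected triples are therefore disjoint, and form a perfect matching. □

**THEOREM 2.** *Fix $m\ge3$, $\lambda\in[1,2)$ and $\eta\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds, for every table with $\mathrm{opt}(\lambda,m)<\infty$, a $(1,m)$-anonymous generalization of width at most $n^{1-\eta}\,\mathrm{opt}(\lambda,m)$. This holds even for two integer QI-attributes under the $\ell_\infty$ distance and $m+5$ distinct SA values.*

PROOF. The table has $n\le cD$ tuples, where the integer $c$ is polynomial in the instance size and independent of $D$. Take $D=(2c)^{\lceil1/\eta\rceil}+1$. Then the table has polynomial size, and

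$$2n^{1-\eta}\le2cD^{1-\eta}<D.$$

Run the supposed algorithm for its polynomial time bound. Accept if it returns a $(1,m)$-anonymous generalization of width at most $D$. By Lemmas 7 and 8, this happens exactly when a perfect matching exists. □

## 6. MULTIPLE SENSITIVE ATTRIBUTES

Now let $t.S\in\mathbb R^s$, and measure differences of SA values, and hence spans, in the $\ell_\infty$ norm. A generalization is $(\varepsilon,m)$-anonymous if, for every bucket $G$ and $t\in G$, at most $|G|/m$ tuples of $G$ have values within $\varepsilon$ of $t.S$. This is joint protection: it limits the chance of estimating all $s$ values at once. Define $\mathrm{opt}$ accordingly.

Lemmas 2 to 5 do not use the ordering of SA values, and remain valid. Definition 3 now involves at most $n^s$ maximal sets.

**THEOREM 3.** *Fix $s$. If $\varepsilon>0$ and $\mathrm{opt}(4\varepsilon,m)<\infty$, then in polynomial time we can compute an $(\varepsilon,m)$-anonymous generalization of width at most $2^{O(s^2)}\,\mathrm{opt}(4\varepsilon,m)$.*

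PROOF. Put

$$L=12s\,2^s,\qquad P=2\cdot6^s(2L+1)^s,\qquad k=6P.$$

Use the benchmark $(4\varepsilon,m)$. For every candidate $r$, run Steps 1–3 of *narrow*, with the laminar families below in place of Lemma 6. Keep the narrowest anonymous result. We show that $r=\mathrm{opt}(4\varepsilon,m)$ succeeds, which gives width at most $(4k+2)r=2^{O(s^2)}r$.

By Lemma 2, a component $K$ is a union of $(4\varepsilon,m)$-anonymous buckets. Any subset of span at most $2\varepsilon$ thus has at most $|K|/m$ tuples. So the buckets of Step 2 are anonymous.

Consider a fractional bucket $z_j$ of capacity $g\ge k$ from Lemma 3. The window of a tuple $t$ in its support now consists of the support tuples in the closed cube of side $2\varepsilon$ centered at $t.S$. Lemma 5 provides the cores.

Tile $\mathbb R^s$ by half-open cubic *cells* of side $2\varepsilon$. Each has weight at most $g$. In each cell and each coordinate, choose at most $L$ weighted quantiles so that every complementary open interval carries weight at most $g/L$ within the cell. The quantiles and the open intervals form at most $2L+1$ *classes* for that coordinate.

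Put two tuples in the same *piece* if they have the same cell, the same class in every coordinate, and the same core or no core. The pieces and cores form a laminar family. Apply Lemma 4, with one fragment for each positive $z_j(t)$.

A heavy window lies in a core, and so contains at most $g$ tuples of $G_j$.

Let $W$ be a light window. Its cube meets at most $2^s$ cells. Every core meeting $W$ lies in the concentric cube of side $10\varepsilon$. That cube is covered by $3^s$ cubes of side $4\varepsilon$, so it has weight at most $3^sg$. Hence fewer than $\frac32\cdot3^s$ cores meet $W$, and the number of pieces meeting $W$ is at most

$$2^s(2L+1)^s\cdot2\cdot3^s=P.$$

Suppose that a piece meets $W$ without lying in it. Then, in some coordinate, its class is an open interval containing an endpoint of the cube's range. There are $2s$ endpoints, so such pieces have total weight at most $2^s\cdot2s\cdot g/L=g/6$. Rounding adds less than 1 per piece. Therefore

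$$|G_j\cap W|\le 2g/3+g/6+P\le g.$$

Since $|G_j|\ge mg$, the bucket $G_j$ is anonymous. □

## 7. RELATED WORK

Li, Tao and Xiao [9] introduced $(\varepsilon,m)$-anonymity and proved Lemma 1. Wang et al. [14] extended proximity privacy to general notions of similarity, and Wang and Liu [13] gave satisfiability criteria and an algorithm for that extension. To our knowledge, these works do not bound the width of their output in terms of an optimum.

The closest approximation results concern simpler principles. Aggarwal et al. [1] approximate the maximum radius within a factor of 2 when clusters need only be large. Li, Yi and Zhang [10] obtain the same factor when the members of a cluster must also have distinct categories, and prove it optimal by a reduction from three-dimensional matching. For $\varepsilon=0$ their constant is better than ours. Theorem 2 shows that, unless P = NP, their guarantee does not extend to $\varepsilon>0$. Xiao, Yi and Tao [15] approximate $l$-diversity under a suppression cost.

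Several of our tools come from earlier work. The threshold graph follows Hochbaum and Shmoys [6]. Trees of separated centers appear in Khuller and Sussmann [7], and Bercea et al. [3] move fractional assignments along such a tree. Rounding through sorted unit slots is due to Shmoys and Tardos [11], and the first claim of Lemma 6 is a direct use of it. The two-thirds threshold in Lemma 5 parallels arguments about intersecting maximum cliques; see King [8]. Feder and Greene [5] placed points along a planar drawing to prove hardness of clustering.

Our additions are the alignment of the rounding with cores, which removes every privacy violation, and the construction in Table 2, which shows that doubling the benchmark is necessary.

## 8. CONCLUSIONS

We have strengthened the existence theorem for $(\varepsilon,m)$-anonymity with guarantees on width. For one sensitive attribute and each fixed $m\ge3$, a constant factor against $\mathrm{opt}(\lambda\varepsilon,m)$, with $\lambda\ge1$, is achievable in polynomial time exactly when $\lambda\ge2$, unless P = NP.

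Several questions remain. We do not claim that the constant 26 or the bound in Theorem 1(b) is optimal. For several sensitive attributes, Theorem 2 still applies after adding constant attributes, so the threshold lies between 2 and 4; we have not determined it. Finally, our guarantees concern the widest group. We have not obtained comparable bounds for the information loss summed over all tuples.
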